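# On the Existence of Matrix Multipliers in Multiobjective Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex programs on compact sets, with $k$ objectives ordered componentwise and $m$ inequality constraints. We ask which solutions give saddle points of the Lagrangian function with a matrix multiplier. For vector multipliers and for sublinear multipliers, the corresponding property is always a Borel condition on the data. For matrix multipliers, we prove that it is a Borel condition if and only if $k\le 3$ or $m\le 2$. Otherwise it is complete analytic, even under Slater's constraint qualification. In a single problem with six smooth convex objectives and three linear constraints on a cube, the solutions having a matrix multiplier can form a non-Borel set. For convex quadratic data, with $k$ and $m$ part of the input, the existence of a matrix multiplier is complete for the existential theory of the reals.

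**Key Words.** Matrix multipliers, saddle points, improper solutions, Borel sets, analytic sets, existential theory of the reals.

## 1. Introduction

Let $X\subset R^n$ be nonempty, compact, and convex, and let $f:X\to R^k$ and $g:X\to R^m$ have lower semicontinuous convex components. Vectors are compared componentwise, and $y\prec y'$ means that $y\le y'$ and $y\ne y'$. A point $x\in X$ is feasible if $g(x)\le0$. Problem P is to find a feasible $x_0$ such that no feasible $x$ satisfies $f(x)\prec f(x_0)$. The set of its solutions is denoted by $S$.

Luc (Ref. 1) studied the Lagrangian function $f(x)+s(g(x))$ for three classes of multipliers $s$:

(i) vector multipliers, $s(u)=e\langle\lambda,u\rangle$, where $\lambda\ge0$ and $e\succ0$ is fixed;

(ii) matrix multipliers, $s(u)=\Lambda u$, where $\Lambda$ has nonnegative entries;

(iii) sublinear multipliers, whose components are nondecreasing sublinear functions.

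The points that occur in saddle points for these classes form sets

$$SY_e\subseteq SY_1\subseteq SY\subseteq S. \tag{1}$$

Under Slater's constraint qualification, properly efficient solutions already belong to $SY_e$ (Ref. 1; Tanino and Sawaragi, Ref. 2). Vector multipliers also suffice for weak solutions and weak saddle points (Ref. 1; Corley, Ref. 3). Improper solutions have since been approached by changing the form of the duality, for instance through lexicographic orders (Martínez-Legaz, Ref. 4) or convex processes (García-Castaño and Melguizo Padial, Refs. 5 and 6).

For $k=1$, there is an exact test which does not involve searching for the multiplier: one exists if and only if the perturbation function has bounded steepness (Gale, Ref. 7). Is there such a test for membership in $SY_1$? We know of no earlier treatment of this question. We ask very little of a test, namely that it be a Borel condition on the data. Related existence properties in finite-dimensional convexity meet this requirement. For example, the exposed points of a compact convex set form a Borel set (Choquet, Corson, and Klee, Ref. 8).

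In Section 2, we see that membership in $SY_e$, $SY$, and $S$ is always a Borel condition. Sections 3 and 4 prove the same for $SY_1$ when $k\le3$ and when $m\le2$. Section 5 gives a method for building problems with prescribed matrix multipliers. We use it in Section 6 to show that no Borel test exists when $k\ge4$ and $m\ge3$, and to construct a smooth problem with $k=6$ and $m=3$ for which $SY_1$ is not Borel. In Section 7, the same method determines the computational complexity of the question for convex quadratic data. All the problems constructed satisfy Slater's qualification.

## 2. Preliminaries

We write $\mathbf 1$ for a vector of ones, $e_j$ for the unit coordinate vectors, and ri for relative interior. Slater's qualification means that all components of $g(x)$ are negative for some $x\in X$.

**Definition 2.1.** A map $s$ of class (i), (ii), or (iii) is a multiplier at the feasible point $x_0$ if no $x\in X$ satisfies

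$$f(x)+s(g(x))\prec f(x_0).$$

Taking $x=x_0$ shows that a multiplier satisfies $s(g(x_0))=0$. Hence, by Theorem 3.1 of Ref. 1, whose proof covers all three classes, the definition says exactly that $(x_0,s)$ is a saddle point.

Let $\mathcal K_{k,m}$ be the Polish space of compact convex sets $Z\subset R^m\times R^k$ containing $0$, with the Hausdorff metric. We regard $Z$ as the problem

$$X=Z,\qquad g(u,y)=u,\qquad f(u,y)=y,$$

with the distinguished feasible point $0$. Every problem with a feasible point $x_0$ reduces to this form. Indeed, the set

$$\Omega=\{(u,y): u\ge g(x),\ y\ge f(x)\text{ for some }x\in X\}$$

is closed and convex. Let $Z(x_0)$ be the intersection of $\Omega-(0,f(x_0))$ with the closed unit ball. By convexity, and because multipliers are monotone and positively homogeneous, $Z(x_0)$ has the same multipliers at $0$ as the original problem has at $x_0$. The reduction also preserves Slater's qualification and the property of being a solution.

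**Definition 2.2.** $\mathcal M_{k,m}$ is the set of all $Z\in\mathcal K_{k,m}$ having a matrix multiplier at $0$.

We use the following standard facts (Ref. 9).

(F1) *Arsenin–Kunugui theorem.* Let $T$ be a standard Borel space and $T'$ a Polish space. A Borel subset of $T\times T'$ whose sections over the points of $T$ are $\sigma$-compact has a Borel projection on $T$. This applies, in particular, to locally closed sections in $R^d$.

(F2) A map from a metric space to the nonempty compact subsets of a fixed ball in $R^d$ is Borel if its graph is closed.

(F3) Every analytic subset of $[1,2]$ is the projection of a $G_\delta$ subset of $[1,2]\times[1/3,2/3]$. Some analytic subsets of $[1,2]$ are not Borel.

We call an analytic set *complete* if every analytic subset of $[1,2]$ is its preimage under a Borel map. Such a set is not Borel.

By (F2), and since $f$ is Borel, the map $x_0\mapsto Z(x_0)$ is Borel. The set $\{(u,y)\in Z:y+\Lambda u\prec0\}$ is locally closed. Hence, by (F1), the pairs $(Z,\Lambda)$ for which $\Lambda$ is a multiplier form a Borel set, and $\mathcal M_{k,m}$ is analytic.

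The next lemma is known; to our recollection, it goes back to Saint Raymond (Ref. 10). We include a proof.

**Lemma 2.1.** Let $T$ be a standard Borel space, and let $E\subset T\times R^d$ be a Borel set with convex sections $E_t$. Then $t\mapsto\dim E_t$ is Borel, where $\dim\varnothing=-1$. In particular, the projection of $E$ on $T$ is Borel.

**Proof.** Put $T_j=\{t:\dim E_t\le j\}$, so that $T_d=T$. Suppose that $T_j$ is Borel and $j\ge0$. Consider the pairs $(t,H)$ such that $t\in T_j$, $H$ is a $j$-dimensional affine subspace, and $E_t\cap H$ has positive $j$-dimensional measure. By Fubini's theorem, applied in local parametrizations of the subspaces, these pairs form a Borel set. Its section over $t$ is $\{\operatorname{aff}E_t\}$ if $\dim E_t=j$, and is empty otherwise. By (F1), $T_j\setminus T_{j-1}$ is Borel. The lemma follows by downward induction. □

**Proposition 2.1.** Each of the following properties defines a Borel subset of $\mathcal K_{k,m}$: the point $0$ is a solution; there is a sublinear multiplier at $0$; there is a vector multiplier at $0$. Consequently, $S$, $SY$, and $SY_e$ are Borel for every Problem P.

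**Proof.** The first assertion follows from (F1).

A sublinear multiplier satisfies $s(u)\le s(u_+)\le\nu\|u_+\|\mathbf 1$ for some positive integer $\nu$, where $u_+$ is the positive part of $u$. The majorant is then a multiplier too. For each $\nu$, this is a Borel condition by (F1).

Finally, for fixed $y$, the numbers $t$ for which $y+te\prec0$ fails form an interval. Hence the vectors $\lambda$ which define multipliers of $Z$ form a convex set, and Lemma 2.1 applies. □

## 3. Three Objectives

**Lemma 3.1.** Let $Q\subset R^3$ be convex and contain $0$. Then $Q$ has no point $\prec0$ if and only if, after a permutation and a positive rescaling of the coordinates $(a,b,c)$, one of the maps

$$a+b+c,\quad (a,b+c),\quad (a,b,c),\quad (a+b,c),\quad (a+b,a+c),\quad (a+b,a,c) \tag{2}$$

is lexicographically nonnegative on $Q$.

**Proof.** Each of these maps is lexicographically negative at every point $\prec0$. This gives sufficiency.

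For necessity, separate $Q$ from the open negative orthant. After permuting and rescaling, one of $a+b+c$, $a$, and $a+b$ is nonnegative on $Q$. In the first case, we are done. In the second, the same argument applied to $Q\cap\{a=0\}$ leads to the second or third map.

In the third case, let $F=Q\cap\{a+b=0\}$. The coordinate $a$ has no zero on the convex set $F\cap\{c<0\}$. Exchanging $a$ and $b$ if necessary, we may assume that it is positive there. Thus $c\ge0$ on $F\cap\{a\le0\}$. If $a\ge0$ on $F$, the last map in (2) works. Otherwise, the scalar multiplier theorem gives $t\ge0$ with $c+ta\ge0$ on $F$. Rescaling $c$ makes $t$ equal to $0$ or $1$, and we obtain the fourth or fifth map. □

**Theorem 3.1.** If $k\le3$, then $\mathcal M_{k,m}$ is Borel.

**Proof.** For $i\le k$, let $\mathcal R_i$ be the convex set of linear forms

$$(u,y)\mapsto\mu y_i+\langle\lambda,u\rangle,\qquad \mu>0,\ \lambda\ge0.$$

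For $k<i\le3$, let $\mathcal R_i=\{0\}$. These sets are invariant under positive rescaling. By Lemma 3.1, $Z\in\mathcal M_{k,m}$ if and only if there are $\rho\in\mathcal R_1\times\mathcal R_2\times\mathcal R_3$ and a map $\Phi$, obtained from (2) by permuting the variables, such that $\Phi\circ\rho$ is lexicographically nonnegative on $Z$.

Fix one of the finitely many maps $\Phi$. The last condition is Borel in $(Z,\rho)$ by (F1). It is convex in $\rho$, because the lexicographically nonnegative vectors form a convex cone. Apply Lemma 2.1. □

## 4. Two Constraints

In this section, a *cone* is a set closed under addition and under multiplication by positive numbers. It may be empty or omit $0$. A cone is *relatively open* if it is open in its linear span. Relatively open cones are preserved by sums, by linear maps, and by intersection with subspaces or open cones.

Let $B,Q_1,Q_2$ be cones in $R^d$, the last two relatively open. A pair $(p_1,p_2)\in Q_1\times Q_2$ is *free* if its linear span does not meet $B$. We decide the existence of a free pair by descending to smaller subspaces, in the spirit of facial reduction (Ref. 11).

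Put $V=\operatorname{span}(Q_1\cup Q_2)$. For $J\subset\{1,2\}$, define the following sets, whose dependence on $J$ we suppress:

$$D=\{\ell\in V:\ \langle\ell,\cdot\rangle\ge0\text{ on }B\cap V,\ \ \ell\perp Q_j\text{ for }j\in J\},$$

$$L=V\cap D^\perp,\qquad O=\{p\in V:\ \langle\cdot,p\rangle\text{ takes both signs on }D\}.$$

A point $p\in V\setminus L$ belongs to $O$ exactly when it is orthogonal to some element of $\operatorname{ri}D$. Moreover,

$$B\cap V\cap\ell^\perp\subset L,\qquad\text{for }\ell\in\operatorname{ri}D. \tag{3}$$

**Lemma 4.1.** Suppose that $Q_1$, $Q_2$, and $B\cap V$ are nonempty and that $0\notin B$. A free pair exists if and only if, for some $J$ with $D\ne\{0\}$, one of the following holds:

(a) there is a free pair in $L$;

(b) $\dim D=2$, and there is a free pair orthogonal to a unit vector of $D\setminus\operatorname{ri}D$;

(c) there are $\ell\in\operatorname{ri}D$ and $p_j\in Q_j\cap\ell^\perp$, $j=1,2$, with $p_1,p_2$ linearly independent modulo $L$;

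(d) for some ordering $\{i,j\}=\{1,2\}$ and some $\epsilon\in\{-1,0,1\}$, there are $p_i\in Q_i$ and $p_j\in Q_j\cap O$ such that $z=p_i+\epsilon p_j$ lies in $L$ and $Rz\cap B=\varnothing$.

**Proof.** Conditions (a) and (b) are clearly sufficient. In cases (c) and (d), the span of the pair is orthogonal to an element of $\operatorname{ri}D$, and it meets $L$ in $\{0\}$ and in $Rz$, respectively. The pair is therefore free by (3).

Conversely, let $(p_1,p_2)$ be free. Separation in $V$ gives a nonzero $\ell\in V$ which is orthogonal to $p_1,p_2$ and nonnegative on $B\cap V$. Take $J=\{j:\ell\perp Q_j\}$, so that $\ell\in D$.

For $\ell'\in D$ close to $\ell$, there are points $p_j'\in Q_j\cap\ell'^\perp$ close to $p_j$. If $j\in J$, take $p_j'=p_j$. Otherwise, choose $h\in\operatorname{span}Q_j$ with $\langle\ell,h\rangle=1$, and take

$$p_j'=p_j-\frac{\langle\ell',p_j\rangle}{\langle\ell',h\rangle}\,h.$$

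If $p_1,p_2\in L$, then (a) holds. If $p_i\in L$ and $p_j\notin L$, take $\ell'\in\operatorname{ri}D$ close to $\ell$. Then $p_j'\in O$, and (d) holds with $\epsilon=0$. It remains to consider $p_1,p_2\notin L$. Note that $\operatorname{span}D$ is the dual space of $V/L$.

*Case 1: $\dim D\le2$.* The images of $p_1,p_2$ in $V/L$ are nonzero and are annihilated by $\ell$. Hence $\dim D=2$, and the images are proportional. If $\ell\notin\operatorname{ri}D$, then (b) holds. Otherwise $p_2\in O$, and (d) holds after a positive rescaling of $p_2$.

*Case 2: $\dim D\ge3$.* We have $J=\varnothing$, since $Q_j\subset L$ for $j\in J$. Let $V_j$ be the image of $\operatorname{span}Q_j$ in $V/L$. On $V_j$, the functional $\ell$ is nonzero and has a nonzero kernel, so $\dim V_j\ge2$.

For $\ell'\in\operatorname{ri}D$ close to $\ell$, the image of $Q_j\cap\ell'^\perp$ is a nonempty open subset of the nonzero space $H_j=V_j\cap\ker\ell'$. Thus (c) holds unless $H_1$ and $H_2$ are the same line. That can happen only when $V_1$ and $V_2$ are planes. In this event, $\dim(V_1\cap V_2)\le1$, because $V_1+V_2=V/L$. Since $\operatorname{ri}D$ is open in the dual of $V/L$, we can choose $\ell'$ injective on $V_1\cap V_2$. Then $H_1\ne H_2$, and (c) holds. □

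**Proposition 4.1.** Suppose that $B,Q_1,Q_2$ depend on a point $t$ of a standard Borel space and have Borel graphs. Then the set of $t$ for which a free pair exists is Borel.

**Proof.** We use induction on an upper bound for $\dim V$, simultaneously for all parameter spaces.

There is no free pair if $0\in B$ or if some $Q_j$ is empty. These are Borel conditions by Lemma 2.1, and we discard such $t$. Now $V=Q_1-Q_1+Q_2-Q_2$ has a Borel graph, by the same lemma. The condition $B\cap V=\varnothing$ is also Borel, and it makes every pair free. We discard these $t$ as well. This disposes of the case $\dim V=0$ and puts us in the situation of Lemma 4.1.

Fix $J$. Lemma 2.1 shows that $D$, $L$, and $O$ have Borel graphs and that $\dim D$ is Borel. A point $\ell\in D$ lies outside $\operatorname{ri}D$ exactly when it is orthogonal to a point of the locally closed set $V\setminus(L\cup O)$. Hence $\operatorname{ri}D$ has a Borel graph, by (F1). Restrict $t$ to the set where $D\neq\{0\}$; there $\dim L<\dim V$. We check the four conditions.

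For (a), apply the induction hypothesis to $Q_1\cap L$ and $Q_2\cap L$.

For (b), take as a new parameter space the Borel set of pairs $(t,\ell)$ such that $\dim D=2$ and $\ell$ is a unit vector of $D\setminus\operatorname{ri}D$. Apply the induction hypothesis to the cones $Q_j\cap\ell^\perp$. There are at most two vectors $\ell$ for each $t$, so (F1) allows us to project.

For (c), the triples $(\ell,p_1,p_2)$ in question form a locally closed set with a Borel graph, and (F1) applies.

For (d), enumerate as $U_1,U_2,\ldots$ the open cones generated by open balls with rational centers and radii. The set $O$ is the union of those sets $U_\nu\cap V$ which it contains. For each $\nu$, the condition $U_\nu\cap V\subset O$ is Borel by (F1). The cone

$$Q'=\big(Q_i+\epsilon(Q_j\cap U_\nu)\big)\cap L$$

is relatively open, and its graph is Borel by Lemma 2.1. Condition (d) says that $Q'\times\{0\}$ contains a free pair, for some $i,j,\epsilon$ and some $\nu$ with $U_\nu\cap V\subset O$. The induction hypothesis completes the proof. □

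**Theorem 4.1.** If $m\le2$, then $\mathcal M_{k,m}$ is Borel.

**Proof.** For $Z\in\mathcal K_{k,m}$, put

$$B=\{\alpha z+(0,a):\ \alpha\ge0,\ z\in Z,\ a\succ0\}.$$

This cone has a Borel graph by (F1). A matrix $\Lambda\ge0$ is a multiplier exactly when $B$ misses the subspace $\{(u,y):y+\Lambda u=0\}$, which is spanned by the vectors $(e_j,-\Lambda e_j)$.

Prescribe the support of each column of $\Lambda$; there are finitely many choices. Let $Q_j$ consist of the vectors $\alpha(e_j,-a)$, where $\alpha>0$ and $a\ge0$ has the support prescribed for column $j$. If $m=1$, let $Q_2=\{0\}$. These cones are relatively open, and Proposition 4.1 applies. □

**Corollary 4.1.** If $k\le3$ or $m\le2$, then $SY_1$ is Borel for every Problem P.

**Proof.** It is the preimage of $\mathcal M_{k,m}$ under $x_0\mapsto Z(x_0)$. □

## 5. Problems with Prescribed Multipliers

Write $z=(u,y)\in R^m\times R^p$. Let

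$$\gamma_1,\ldots,\gamma_q:R^{m+p}\to[-\infty,\infty)$$

be upper semicontinuous, concave, positively homogeneous functions vanishing at $0$. Assume that

$$\gamma_1(z)=\langle\pi,u\rangle+\langle\mathbf 1,y\rangle,$$

where all components of $\pi$ are positive. For each $i$, suppose that a point $z_i$ is given such that $\gamma_i\ge1/2$ on a neighborhood of $z_i$.

Let $X$ be the set of $(z,\tau)\in R^{m+p}\times[0,1]^q$ satisfying

$$\tau_i^2\le\gamma_i(z+\tau_{i-1}z_i),\quad i=1,\ldots,q,\qquad \|z\|^2\le\tau_q, \tag{4}$$

where $\tau_0=0$. This set is compact and convex and contains $0$. Put

$$f(z,\tau)=(y,-\tau_q),\qquad g(z,\tau)=u. \tag{5}$$

Chains of squares like (4) are familiar from examples on error bounds (Ref. 12). Here they make the last objective decrease with infinite slope in the directions of the set

$$C=\{z:\ \text{for some }i,\ \gamma_i(z)>0\text{ and }\gamma_j(z)\ge0\text{ for all }j<i\}.$$

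**Lemma 5.1.** Problem (4)–(5) satisfies Slater's qualification, and $0$ is a solution. Let $\Lambda\ge0$, and let $A$ consist of its first $p$ rows. Then $\Lambda$ is a multiplier at $0$ if and only if the subspace

$$W_A=\{(u,-Au):u\in R^m\}$$

does not meet $C$. These statements remain true if the last objective is repeated several times.

**Proof.** Let $(z,\tau)$ be a nonzero point of $X$. Then $\tau\ne0$. Considering the first index $i$ with $\tau_i>0$, we see from (4) that $z\in C$.

Conversely, let $z\in C$, with index $i$. For $\epsilon>0$, put $\delta=\sqrt{\epsilon\gamma_i(z)}$, and let $\tau_j=0$ for $j<i$ and $\tau_j=\delta$ for $j\ge i$. Both $\delta$ and $\epsilon/\delta$ tend to $0$ with $\epsilon$. For small $\epsilon$ and $j>i$,

$$\gamma_j(\epsilon z+\delta z_j)=\delta\,\gamma_j\big(z_j+(\epsilon/\delta)z\big)\ge\delta/2\ge\delta^2.$$

The other inequalities in (4) are immediate. Thus, for small $\epsilon$,

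$$(\epsilon z,\tau)\in X,\qquad\text{and}\qquad\tau_q/\epsilon\to\infty\ \text{ as }\epsilon\to0. \tag{6}$$

The set $C$ contains points with $u=-\mathbf 1$ and $y$ large, so (6) gives Slater's qualification. Since $\gamma_1\ge0$ on $C$ and $0\notin C$, no point of $C$ has $u\le0$ and $y\le0$. Hence $0$ is a solution.

If some $z\in C$ satisfies $y+Au\le0$, then (6) gives a point at which the first $p$ components of $f+\Lambda g$ are nonpositive and the others are negative. If there is no such $z$, then $f+\Lambda g\le0$ holds only at the origin of $X$. So $\Lambda$ is a multiplier exactly when no $z\in C$ satisfies $y+Au\le0$.

This condition implies $W_A\cap C=\varnothing$. Conversely, suppose that $W_A\cap C=\varnothing$. Then $\gamma_1$ vanishes on $W_A$, so $\gamma_1(z)=\langle\mathbf 1,y+Au\rangle$ for all $z$. A point of $C$ with $y+Au\le0$ would therefore lie in $W_A$, which is impossible. □

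## 6. Four Objectives and Three Constraints

Take $m=p=q=3$ in Section 5. Put

$$P=\begin{pmatrix}1&2&1\\2&1&1\\0&0&-1\end{pmatrix},\qquad v=-(y+Pu),$$

$$\gamma_1=\langle\mathbf 1,y+Pu\rangle,\qquad\gamma_2=\min\{v_1,-v_2\}.$$

Then $\pi=(3,3,1)$. We take $z_1=(0,\mathbf 1)$ and $z_2=(0,e_2-e_1)$.

Let $w:[0,1]\to[0,1]$ be upper semicontinuous, with zero set $H\subset[1/3,2/3]$. Define

$$h(\theta)=(\theta^2,(1-\theta)^2,-1),$$

$$\Gamma=\{(e_j,1):j=1,2,3\}\cup\{(0,-1)\}\cup\{(h(\theta),t):0\le\theta\le1,\ 0\le t\le w(\theta)\}.$$

The set $\Gamma\subset R^3\times R$ is compact, and

$$4u_1+4u_2+u_3-t/2\ge1/2,\qquad\text{for }(u,t)\in\Gamma. \tag{7}$$

Hence the set $K$ of nonnegative combinations of its points is closed. It is the hypograph of an upper semicontinuous, concave, positively homogeneous function $\varphi<\infty$ with $\varphi(0)=0$. We have $\varphi(h(\theta))\ge w(\theta)$, and $\varphi(u)\ge\langle\mathbf 1,u\rangle$ for $u\ge0$. Take $\gamma_3(z)=\varphi(u)$ and $z_3=(\mathbf 1,0)$.

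The function $\gamma_2$ will force $A-P$ to have rank at most one. The function $\gamma_3$ and the requirement $A\ge0$ will then give opposite inequalities, which confine $A$ to a curve. Finally, $w$ selects a subset of that curve.

**Lemma 6.1.** A nonnegative $4\times3$ matrix is a multiplier at $0$ for this problem if and only if its first three rows form the matrix

$$A(\theta)=\begin{pmatrix}0&2-\dfrac{\theta}{1-\theta}&1-\theta\\[2mm]2-\dfrac{1-\theta}{\theta}&0&\theta\\[2mm]\dfrac1\theta&\dfrac1{1-\theta}&0\end{pmatrix},\qquad\text{for some }\theta\in H.$$

**Proof.** The matrix $A(\theta)$ is nonnegative for $\theta\in[1/3,2/3]$, and

$$A(\theta)-P=b\ell^T,\qquad b=(-\theta,\theta-1,1),\quad \ell=\big(1/\theta,\,1/(1-\theta),\,1\big). \tag{8}$$

For any $A$, we have $v=(A-P)u$ on $W_A$.

Suppose that $A\ge0$ and $W_A\cap C=\varnothing$. Since $\gamma_1$ vanishes on $W_A$, the rows of $A-P$ add up to zero. Since $\gamma_2\le0$ on $W_A$, the first two rows are linearly dependent. Thus $A-P=b\ell^T$ for some vectors $b,\ell$ with $b_1+b_2+b_3=0$.

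If $\langle\ell,u\rangle=0$, then $\gamma_2(u,-Au)=0$, and consequently $\varphi(u)\le0$. So $\langle\ell,\cdot\rangle$ has no zero on the convex set $\{\varphi>0\}$, which contains $e_1,e_2,e_3$. Rescale $b$ and $\ell$ so that $\ell_3=1$. Then $\langle\ell,\cdot\rangle$ is positive on that set, and $\ell_1,\ell_2>0$. Put

$$\sigma=1/\ell_1+1/\ell_2,\qquad\theta=1/(\sigma\ell_1).$$

A direct calculation gives $\langle\ell,h(\theta)\rangle=1/\sigma-1$. Since $\varphi(h(\theta)+\epsilon e_1)>0$ for all $\epsilon>0$, it follows that $\sigma\le1$.

On the other hand, the diagonal of $A$ is nonnegative, that is,

$$b_1\ge-1/\ell_1,\qquad b_2\ge-1/\ell_2,\qquad b_3\ge1.$$

Adding these inequalities gives $0\ge1-\sigma$. Hence $\sigma=1$, and all three are equalities. This proves that $A=A(\theta)$. Moreover, $\langle\ell,h(\theta)\rangle=0$, so $w(\theta)\le\varphi(h(\theta))\le0$ and $\theta\in H$.

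Conversely, let $\theta\in H$, and take $b,\ell$ from (8). On $W_{A(\theta)}$, we have $\gamma_1=0$ and

$$\gamma_2=\min\{-\theta\langle\ell,u\rangle,\ (1-\theta)\langle\ell,u\rangle\}.$$

This is zero if $\langle\ell,u\rangle=0$, and negative otherwise. Also, $\langle\ell,e_j\rangle>0$ and

$$\langle\ell,h(\theta')\rangle=\frac{(\theta'-\theta)^2}{\theta(1-\theta)}.$$

Therefore, a point $(u,t)\in K$ with $\langle\ell,u\rangle=0$ is a nonnegative combination of $(h(\theta),0)$ and $(0,-1)$ alone. So $\varphi(u)\le0$ whenever $\langle\ell,u\rangle=0$, and $W_{A(\theta)}$ misses $C$. Lemma 5.1 completes the proof. □

**Theorem 6.1.** The set $\mathcal M_{k,m}$ is Borel if and only if $k\le3$ or $m\le2$. For $k\ge4$ and $m\ge3$, it is complete analytic. In that case, no Borel set agrees with it on all the problems which satisfy Slater's qualification and have $0$ as a solution.

**Proof.** In view of Theorems 3.1 and 4.1, let $k\ge4$ and $m\ge3$.

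Let $\Sigma\subset[1,2]$ be analytic. By (F3), it is the projection of a $G_\delta$ set $G\subset[1,2]\times[1/3,2/3]$. Write the complement of $G$ in $[1,2]\times[0,1]$ as a union of compact sets with indicator functions $\chi_1,\chi_2,\ldots$. The function $w=\sum2^{-\nu}\chi_\nu$ is upper semicontinuous and has zero set $G$.

Let $\Gamma_r,K_r,X_r$ be the sets constructed above from $w(r,\cdot)$. By Lemma 6.1,

$$\text{the problem on }X_r\text{ has a matrix multiplier at }0\iff r\in\Sigma. \tag{9}$$

The graph of $r\mapsto\Gamma_r$ is compact. Every point of $K_r$ is a nonnegative combination of four points of $\Gamma_r$, and (7) bounds the coefficients on bounded sets, uniformly in $r$. Hence $r\mapsto K_r$ has a closed graph, and $r\mapsto X_r$ has a compact graph.

To reach $k$ objectives, repeat the last one. To reach $m$ constraints, add constraint functions identically equal to $-1$. The corresponding columns of a multiplier vanish, because $\Lambda g(0)=0$. Together with Lemma 5.1, this shows that (9) is preserved.

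Let $Z_r\in\mathcal K_{k,m}$ be the reduced form $Z(0)$ of the resulting problem. The map $r\mapsto Z_r$ has a closed graph, so it is Borel by (F2). The preimage of $\mathcal M_{k,m}$ is $\Sigma$. By Lemma 5.1, every $Z_r$ satisfies Slater's qualification and has $0$ as a solution. □

With two more objectives, the whole family fits into one smooth problem. We do not claim that six is the least number of objectives for which this can be done.

**Theorem 6.2.** Let $\Sigma\subset[1,2]$ be analytic. There is a Problem P on the cube $[-5,5]^{11}$, with five linear objectives, one convex objective of class $C^\infty$, and three linear constraints satisfying Slater's qualification, which has the following property. All the points $\xi_r=(r,r^2,0,\ldots,0)$, $1\le r\le2$, are solutions, and

$$\xi_r\in SY_1\iff r\in\Sigma.$$

In particular, $SY_1$ need not be Borel, although the other three sets in (1) always are.

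**Proof.** Take the sets $X_r\subset R^9$ from the preceding proof, and write $\xi=(\rho,\sigma,u,y,\tau)$. The set

$$F=\operatorname{conv}\{(r,r^2,x):1\le r\le2,\ x\in X_r\}$$

is compact and lies in the interior of the cube. By the strict convexity of the parabola, its section at $(\rho,\sigma)=(r,r^2)$ is $X_r$.

There is a nonnegative convex $C^\infty$ function $\psi$ with zero set $F$. To obtain one, write $F=\bigcap_\nu\{l_\nu\le0\}$ with countably many affine functions $l_\nu$. Choose a convex $C^\infty$ function $\eta\ge0$ on $R$ with zero set $(-\infty,0]$, and put $\psi=\sum\epsilon_\nu\eta(l_\nu)$. The numbers $\epsilon_\nu>0$ are taken so small that the series converges with all its derivatives on compact sets.

Define

$$g=u,\qquad f=\big(y_1,\ y_2,\ y_3,\ -\tau_3,\ \sigma+\exp(\rho^2-\sigma)-1+\psi(\xi),\ -\rho\big).$$

Slater's qualification is evident. We have $f_5\ge\rho^2$, with equality exactly when $\sigma=\rho^2$ and $\xi\in F$. Hence

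$$\{\xi:f_5(\xi)\le r^2,\ f_6(\xi)\le-r\}=\{(r,r^2)\}\times X_r,$$

and $(f_5,f_6)=(r^2,-r)$ on this set. It follows that $\xi_r$ is a solution. It also follows that a matrix whose last two rows vanish is a multiplier at $\xi_r$ exactly when its first four rows form a multiplier at $0$ for $X_r$.

By (9), it remains to show that the last two rows of any multiplier $\Lambda$ at $\xi_r$ vanish. Separation gives $\mu\succ0$ such that $\xi_r$ minimizes $\langle\mu,f+\Lambda g\rangle$ on the cube. The point $\xi_r$ is interior, so the gradient of this function vanishes there. Also, $\nabla\psi(\xi_r)=0$.

Differentiation in $y$ and $\tau_3$ gives $\mu_1=\cdots=\mu_4=0$. Differentiation in $\rho$ gives $\mu_6=2r\mu_5$, so $\mu_5,\mu_6>0$. Differentiation in $u$ gives $\Lambda^T\mu=0$. Since $\Lambda\ge0$, its last two rows are zero. □

## 7. Quadratic Problems

We now apply Lemma 5.1 to problems with a finite description. Consider a set

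$$V=\{\xi\in[0,1]^d:\ a_\nu(\xi)\,b_\nu(\xi)=c_\nu(\xi),\ \nu=1,\ldots,r\}, \tag{10}$$

where each $a_\nu$ is zero or a coordinate function, and $b_\nu,c_\nu$ are affine.

Every compact set defined by finitely many polynomial equations and weak inequalities is homeomorphic to a set (10). Indeed, introduce a variable for each intermediate product and a nonnegative slack for each inequality. These variables are bounded polynomial functions of the original ones, and all ranges can be mapped affinely to $[0,1]$. The next result is thus a universality theorem, of the kind proved by Mnëv for point configurations (Ref. 13).

**Theorem 7.1.** For every set (10), there is a Problem P with the following properties:

(i) $f$ and $g$ are linear, and $X$ is defined by finitely many linear and convex quadratic inequalities;

(ii) Slater's qualification holds, and $0$ is a solution;

(iii) the set of matrix multipliers at $0$ is the image of $V\times R^m_+$ under an injective affine map.

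For rational data in (10), the problem has rational data and can be constructed in polynomial time.

**Proof.** We may assume that the equations in (10) include the identities $\xi_i\cdot1=\xi_i$, $i=1,\ldots,d$. Put $m=r+2$. Divide $y$ into blocks $y^1,\ldots,y^m$, where the first $r$ blocks lie in $R^2$ and the last two in $R^{d+1}$. Begin the list of functions in Section 5 with

$$\gamma_1=\langle\mathbf 1,u\rangle+\langle\mathbf 1,y\rangle,\qquad\gamma_{1+j}=u_j+\langle\mathbf 1,y^j\rangle,\quad j=1,\ldots,m.$$

If $W_A$ misses $C$, these linear forms vanish on $W_A$, one after another. For $A\ge0$, their vanishing means that $y^j=-u_j\omega^j$ on $W_A$, where each $\omega^j$ is nonnegative with sum one. We restrict attention to such matrices and write

$$\omega^\nu=(t_\nu,1-t_\nu),\qquad \nu\le r,$$

$$\omega^{r+1}=\tfrac1d\Big(\xi,\ d-\sum\xi_i\Big),\qquad\omega^{r+2}=\tfrac1d\Big(\eta,\ d-\sum\eta_i\Big).$$

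An affine function of the parameters of $\omega^j$ is the restriction of a linear function of $\omega^j$. Its product with $u_j$ is therefore, on $W_A$, a linear form in $y^j$ which does not depend on $A$. Hence there are fixed linear forms $F_\nu,G_\nu$ in $y$ such that, on $W_A$,

$$F_\nu=t_\nu u_\nu+a_\nu(\xi)u_{r+1}+c_\nu(\eta)u_{r+2},$$

$$G_\nu=u_\nu+u_{r+1}+b_\nu(\eta)u_{r+2}.$$

Complete the list with

$$\gamma_{1+m+\nu}=\min\{F_\nu,-G_\nu\},\qquad\nu=1,\ldots,r.$$

For each linear $\gamma_i$, choose a coordinate vector $z_i$ with $\gamma_i(z_i)=1$. For $i=1+m+\nu$, let $z_i$ have $y^\nu=(-1,2)$ and all other coordinates zero; then $F_\nu(z_i)=-G_\nu(z_i)=1$. In both cases, $\gamma_i(z+tz_i)=\gamma_i(z)+t$. So (4) is a system of convex quadratic inequalities, which proves (i). Lemma 5.1 gives (ii).

We claim that $W_A$ misses $C$ exactly when

$$F_\nu=t_\nu G_\nu\ \text{ on }W_A,\qquad\nu=1,\ldots,r. \tag{11}$$

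If (11) holds, then every $\gamma_i$ is nonpositive on $W_A$, because $t_\nu\ge0$. Otherwise, let $\nu$ be the first index at which (11) fails. The forms $F_\nu,G_\nu$ are independent on $W_A$, so we can choose $u_\nu,u_{r+1},u_{r+2}$ with $F_\nu=1$ and $G_\nu=-1$. For each $j<\nu$, choose $u_j$ so that $G_j=0$; then $F_j=0$ too. The resulting point lies in $W_A\cap C$. This proves the claim.

Comparing coefficients, we can write (11) as

$$t_\nu=a_\nu(\xi),\qquad a_\nu(\xi)\,b_\nu(\eta)=c_\nu(\eta),\qquad\nu=1,\ldots,r.$$

Since $t_\nu\in[0,1]$, the added identities give $\xi=\eta\in[0,1]^d$. The other equations then give $\xi\in V$. Conversely, each $\xi\in V$ determines such a matrix $A\ge0$, which depends injectively and affinely on $\xi$. By Lemma 5.1, the last row of the multiplier is an arbitrary vector of $R^m_+$. This proves (iii). The construction clearly takes polynomial time. □

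Recall that $\exists\mathbb R$ is the class of decision problems reducible in polynomial time to deciding existential sentences over the real numbers. It contains NP.

**Theorem 7.2.** Let the input be a Problem P and a rational feasible point $x_0$. Suppose that the components of $f$ and $g$, and the inequalities defining $X$, are given by convex polynomials of degree at most two with rational coefficients, and that $n,k,m$ are part of the input. Deciding whether $x_0\in SY_1$ is $\exists\mathbb R$-complete, and hence NP-hard. This remains true when $f$ and $g$ are linear, Slater's qualification holds, and $x_0$ is known to be a solution.

**Proof.** Abrahamsen, Adamaszek, and Miltzow (Ref. 14) proved that it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$, and $xy=1$ has a solution with all variables in $[1/2,2]$. An affine change of each variable puts such a system in the form (10). Hardness, with the stated restrictions, follows from Theorem 7.1.

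For membership, let $\Lambda\ge0$ and put $\Phi=f+\Lambda g-f(x_0)$. The matrix $\Lambda$ is a multiplier exactly when

$$\min\{\langle\mathbf 1,\Phi(x)\rangle:\ x\in X,\ \Phi(x)\le0\}\ge0. \tag{12}$$

The program in (12) is convex and quadratic, has the feasible point $x_0$, and has a finite value. Once real factorizations $RR^T$ of its Hessians are given, it becomes a semidefinite program of polynomial size.

By Ramana's theorem (Ref. 15), a feasible semidefinite program with finite value has an explicit dual of polynomial size, built from the primal coefficients, whose value is the same and is attained. Thus $x_0\in SY_1$ if and only if there exist $\Lambda\ge0$, factorizations of the Hessians, and a dual feasible point with nonnegative value. Writing each semidefiniteness condition by means of a further factorization turns this into an existential sentence of polynomial size. □

## References

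1. LUC, D. T., *On Duality Theory in Multiobjective Programming*, Journal of Optimization Theory and Applications, Vol. 43, pp. 557–582, 1984.
2. TANINO, T., and SAWARAGI, Y., *Duality Theory in Multiobjective Programming*, Journal of Optimization Theory and Applications, Vol. 27, pp. 509–529, 1979.
3. CORLEY, H. W., *Duality Theory for Maximizations with Respect to Cones*, Journal of Mathematical Analysis and Applications, Vol. 84, pp. 560–568, 1981.
4. MARTÍNEZ-LEGAZ, J. E., *Lexicographical Order and Duality in Multiobjective Programming*, European Journal of Operational Research, Vol. 33, pp. 342–348, 1988.
5. GARCÍA-CASTAÑO, F., and MELGUIZO PADIAL, M. A., *A Set-Valued Lagrange Theorem Based on a Process for Convex Vector Programming*, arXiv:2401.10161.
6. GARCÍA-CASTAÑO, F., and MELGUIZO PADIAL, M. A., *Process-Based Lagrange Multipliers for Nonconvex Set-Valued Optimization*, arXiv:2602.06186, 2026.
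7. GALE, D., *A Geometric Duality Theorem with Economic Applications*, Review of Economic Studies, Vol. 34, pp. 19–24, 1967.
8. CHOQUET, G., CORSON, H., and KLEE, V., *Exposed Points of Convex Sets*, Pacific Journal of Mathematics, Vol. 17, pp. 33–43, 1966.
9. KECHRIS, A. S., *Classical Descriptive Set Theory*, Springer, New York, New York, 1995.
10. SAINT RAYMOND, J., *Boréliens à Coupes $K_\sigma$*, Bulletin de la Société Mathématique de France, Vol. 104, pp. 389–400, 1976.
11. BORWEIN, J. M., and WOLKOWICZ, H., *Regularizing the Abstract Convex Program*, Journal of Mathematical Analysis and Applications, Vol. 83, pp. 495–530, 1981.
12. STURM, J. F., *Error Bounds for Linear Matrix Inequalities*, SIAM Journal on Optimization, Vol. 10, pp. 1228–1248, 2000.
13. MNËV, N. E., *The Universality Theorems on the Classification Problem of Configuration Varieties and Convex Polytopes Varieties*, Lecture Notes in Mathematics, Vol. 1346, pp. 527–543, 1988.
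14. ABRAHAMSEN, M., ADAMASZEK, A., and MILTZOW, T., *The Art Gallery Problem Is $\exists\mathbb R$-Complete*, Journal of the ACM, Vol. 69, Article 4, 2022.
15. RAMANA, M. V., *An Exact Duality Theory for Semidefinite Programming and Its Complexity Implications*, Mathematical Programming, Vol. 77, pp. 129–162, 1997.
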